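# An elementary convergence proof for successive abs-linear minimization in function spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short convergence analysis of the quadratic overestimation method of Walther, Weiß, Griewank and Schmidt. The objective is continuous, directionally differentiable and bounded below on a reflexive Banach space. Its initial level set is bounded, and the local models have uniformly quadratic error on that set. We first reprove that the successful steps tend to zero. For nonconvex models this requires, in general, a correction by a factor 2 in the penalty update. The published theorem that convex models make every weak cluster point first-order minimal is false, as a smooth example on $L^2(0,1)$ shows. We prove its conclusion for strong cluster points, and for all weak cluster points if the objective is the sum of a convex and a weakly sequentially continuous function. No generalized gradients are used.

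**Keywords:** Abs-linearization; quadratic overestimation; first-order minimality; weak cluster points

**Mathematics Subject Classifications:** 49J52; 65K10

## 1. Introduction and motivation

For a function $\varphi$ on $\mathbb R^n$ composed of smooth operations and absolute values, abs-linearization produces a piecewise linear model $\varphi_{loc}(v;\cdot)$ with quadratic error [2]. The SALMIN method [2, 3] obtains its steps from the subproblems

$$\min_d\ \varphi_{loc}(v_k;d)+c_k\|d\|^2, \tag{1}$$

where $c_k$ is adapted to the model errors observed so far. Walther, Weiß, Griewank and Schmidt [1] carried this method over to $V=L^p(\Omega)$, $1<p<\infty$. Under their Assumption 3.1, they state three main results.

- **(A)** [1, Theorem 3.3] The iterates have a weakly convergent subsequence, and the steps tend to zero in norm. By the convention preceding that theorem, only steps that decrease $\varphi$ are counted.
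- **(B)** [1, Theorem 3.4] A subsequence converges strongly in any Banach space into which $V$ embeds compactly. If the method stops, its last iterate is first-order minimal.
- **(C)** [1, Theorem 3.7] If the models are convex, every weak cluster point is first-order minimal.

The argument in [1] passes through five auxiliary results and the calculus of Clarke subdifferentials.

Several related methods have been analyzed by other means. Drusvyatskiy, Ioffe and Lewis [4, Corollary 3.3] use Ekeland's principle to show that vanishing steps make strong cluster points stationary in a limiting sense. Razaviyayn, Hong and Luo [5, Theorem 1] obtain first-order minimality in $\mathbb R^n$ by taking limits in the inequality that defines the step. Their models must majorize the objective and depend continuously on the base point. Proximal methods in Hilbert space are treated in [6, 7]. In particular, Azmi and Bernreuther [7, Theorem 1] show that weak cluster points are stationary when the gradient of the smooth part is weak-to-strong continuous.

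Our first aim is a proof that only compares function values. Its central inequality, (7) below, is a variant of [4, Equation (3.1)]. We take limits in it directly, in the spirit of [5]. Since it no longer contains the model, we need neither Ekeland's principle nor continuity in the base point. The telescoping argument is standard, and the convex combinations used as test points are familiar from composite minimization [8]. No result of [1] is used.

Our second aim is to settle which of the three statements hold.

- Statement (A) is proved in full with the normalization of the model error used in its proof in [1]. The normalization printed in [1] differs by a factor 2. With that one, we prove (A) for convex models and for the parameter range $\tau>1$, and give a counterexample for every $\tau\in(0,1]$.
- Statement (B) is proved in full.
- **Statement (C) is false, so it cannot be proved as published.** We prove it under one additional hypothesis: either the cluster point is a strong one, or $\varphi$ is convex up to a weakly sequentially continuous summand. In finite dimensions this hypothesis is automatic.

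Section 2 fixes the setting and Section 3 contains the convergence proof. Section 4 presents the two counterexamples and an application to optimal control. Section 5 concludes.

## 2. The function class and the local model

Throughout, $V$ is a real reflexive Banach space. The function $\varphi:V\to\mathbb R$ is continuous and has one-sided directional derivatives $\varphi'(v;h)$ for all $v,h\in V$. This covers the class $C^1_{\rm abs}(V)$ of [1], whose members are finite compositions of locally Lipschitz, directionally differentiable maps.

**Definition 2.1 (First-order minimality):** A point $v$ is *first-order minimal* if $\varphi'(v;h)\ge0$ for all $h\in V$.

This is [1, Definition 2.5], and we read (B) accordingly. The printed version of (B) takes $h$ from the larger space, on which $\varphi$ is not defined.

A sufficient condition for first-order minimality of $v$ is that, for some constant $C$,

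$$\varphi(v)\le\varphi(w)+C\|w-v\|^2\qquad\text{for all }w\in V. \tag{2}$$

To see this, put $w=v+th$, divide by $t$ and let $t\downarrow0$.

**Assumption 2.2 (Setting):** The level set $\mathcal N_0=\{v:\varphi(v)\le\varphi(v_0)\}$ is bounded, and $\varphi$ is bounded below on it. There are models $\varphi_{loc}(v;\cdot):V\to\mathbb R$ for $v\in\mathcal N_0$ and a constant $K\ge0$ such that

$$|\varphi(w)-\varphi_{loc}(v;w-v)|\le K\|w-v\|^2\qquad\text{for all }v,w\in\mathcal N_0. \tag{3}$$

The subproblems (1) arising in the method have minimizers.

Assumption 3.1 of [1] implies Assumption 2.2: take for $K$ the supremum of its monotone function $\bar q$ over $[0,\operatorname{diam}\mathcal N_0]$. Note that (3) includes $\varphi_{loc}(v;0)=\varphi(v)$. We say that *the models are convex* if $\varphi_{loc}(v;\cdot)$ is convex for every $v\in\mathcal N_0$.

## 3. Convergence of the quadratic overestimation method

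We state the method with a normalization parameter $\theta\in\{1,2\}$.

> **Algorithm 1 (SALMIN).** Given $v_0\in V$, $q_0>0$ and $\tau>0$, repeat for $k=0,1,2,\dots$
>
> 1. Put $c_k=\frac12(1+\tau)q_k$ and choose a minimizer $d_k$ of
> $$F_k(d)=\varphi_{loc}(v_k;d)+c_k\|d\|^2.$$
> 2. If $d_k=0$, stop. Otherwise put
> $$e_k=|\varphi(v_k+d_k)-\varphi_{loc}(v_k;d_k)|\,/\,\|d_k\|^2.$$
> 3. If $\varphi(v_k+d_k)<\varphi(v_k)$, call step $k$ *successful* and set $v_{k+1}=v_k+d_k$ and $q_{k+1}=\max\{q_k,\theta e_k\}$.
> 4. Otherwise set $v_{k+1}=v_k$ and $q_{k+1}=\max\{(1+\tau)q_k,\theta e_k\}$.

Equation (12) of [1] corresponds to $\theta=1$. The estimate leading to Equation (16) of [1] uses $\theta=2$. We treat both together.

Let $\mathcal S$ be the set of successful indices. All iterates lie in $\mathcal N_0$, so $e_k\le K$ for $k\in\mathcal S$. The values $\varphi(v_k)$ are nonincreasing and converge, and the $q_k$ are nondecreasing. If the algorithm stops, we continue $(v_k)$ as a constant sequence.

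**Theorem 3.1 (Convergence of the steps):** *Let Assumption 2.2 hold.*

1. *A subsequence of $(v_k)$ converges weakly in $V$, and strongly in every Banach space into which $V$ embeds compactly.*
2. *If $\theta(1+\tau)>2$ or the models are convex, then $\sum_{k\in\mathcal S}\|d_k\|^2<\infty$.*

For $\theta=2$, the hypothesis in part 2 always holds.

**Proof:** Part 1 holds because $(v_k)$ is bounded and $V$ is reflexive.

For part 2, there is a constant $\sigma>1/\theta$ with

$$\varphi_{loc}(v_k;d_k)\le\varphi(v_k)-\sigma q_k\|d_k\|^2. \tag{4}$$

In the first case, $F_k(d_k)\le F_k(0)$ gives $\sigma=(1+\tau)/2$. For convex models and $0<t<1$, we have

$$F_k(d_k)\le F_k(td_k)\le(1-t)\varphi(v_k)+t\,\varphi_{loc}(v_k;d_k)+c_kt^2\|d_k\|^2.$$

This rearranges to $\varphi_{loc}(v_k;d_k)\le\varphi(v_k)-(1+t)c_k\|d_k\|^2$, and $t\uparrow1$ gives $\sigma=1+\tau$.

We may assume that $\mathcal S$ is infinite. Put $E=\sup_{k\in\mathcal S}e_k\le K$. By the update rule,

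$$\lim_{k\to\infty}q_k\ge\max\{q_0,\theta E\}, \tag{5}$$

where the limit may be infinite. Since $\sigma\theta>1$, there is $\eta>0$ with $\sigma q_k-E\ge\eta$ for all large $k$. For large $k\in\mathcal S$, (4) therefore yields

$$\varphi(v_k)-\varphi(v_{k+1})\ge(\sigma q_k-e_k)\|d_k\|^2\ge\eta\|d_k\|^2. \tag{6}$$

The left-hand sides have a finite sum. ■

The next inequality takes the place of all subdifferential arguments.

**Proposition 3.2 (Comparison inequality):** *Let Assumption 2.2 hold. If $k\in\mathcal S$ or $d_k=0$, then*

$$\varphi(v_k+d_k)\le\varphi(w)+(K+c_k)\|w-v_k\|^2+K\|d_k\|^2\qquad\text{for all }w\in V. \tag{7}$$

*In particular, $v_k$ is first-order minimal if $d_k=0$.*

**Proof:** If $w\notin\mathcal N_0$, then $\varphi(v_k+d_k)\le\varphi(v_0)<\varphi(w)$. If $w\in\mathcal N_0$, two applications of (3) give

$$\varphi(v_k+d_k)-K\|d_k\|^2\le F_k(d_k)\le F_k(w-v_k)\le\varphi(w)+(K+c_k)\|w-v_k\|^2.$$

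For $d_k=0$, inequality (7) has the form (2). ■

This completes the proofs of (A), in the form described in the introduction, and of (B).

To take limits in (7), we need a bound on $c_k$. This is immediate if (3) holds for all $w\in V$, which falls under case (i) below. Case (ii) is needed because an unsuccessful trial point may lie outside $\mathcal N_0$, where (3) says nothing.

**Lemma 3.3 (Bounded penalties):** *Let Assumption 2.2 hold, together with one of the following conditions:*

- *(i) $e_k\le K$ for all $k$;*
- *(ii) the models are convex, and either $\mathcal S\ne\emptyset$ or $v_0$ is not first-order minimal.*

*Then only finitely many steps are unsuccessful, and $(c_k)$ is bounded.*

**Proof:** Since $q_{k+1}\le\max\{q_k,\theta K\}$ for $k\in\mathcal S$, the first assertion implies the second.

Suppose that infinitely many steps are unsuccessful. Then $c_k\to\infty$. Fix an unsuccessful $k$ with $c_k>K$, later than the first successful step if there is one. It suffices to show that $e_k\le K$. Indeed, then

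$$\varphi(v_k+d_k)<F_k(d_k)\le F_k(0)=\varphi(v_k),$$

so that step $k$ is successful, a contradiction. This settles case (i).

In case (ii), there is $b\in V$ with

$$\varphi(v_k+b)+(K+c_k)\|b\|^2<\varphi(v_0).$$

If $\mathcal S\neq\emptyset$, take $b=0$. Otherwise $v_k=v_0$, and $b$ exists because (2) fails at $v_0$.

By (3), $F_k(d_k)\le F_k(b)<\varphi(v_0)$. Convexity gives $F_k<\varphi(v_0)$ on the segment $[b,d_k]$. No point $d$ of this segment satisfies $\varphi(v_k+d)=\varphi(v_0)$, since (3) would then give $\varphi(v_0)\le F_k(d)$. As $\varphi(v_k+b)<\varphi(v_0)$, the intermediate value theorem shows that $v_k+d_k\in\mathcal N_0$. Hence $e_k\le K$. ■

We can now prove the corrected form of (C), which also admits nonconvex models.

**Theorem 3.4 (First-order minimality of cluster points):** *Let Assumption 2.2 hold. Suppose that the models are convex, or alternatively that $\theta(1+\tau)>2$ and $e_k\le K$ for all $k$. Let a subsequence of $(v_k)$ converge weakly to $v_*$, and assume one of the following:*

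- *(a) this subsequence converges strongly;*
- *(b) $\varphi=f+g$, where $f:V\to\mathbb R$ is weakly sequentially continuous and $g:V\to\mathbb R$ is convex.*

*Then $v_*$ is first-order minimal.*

**Proof:** If the algorithm stops, apply Proposition 3.2. If $\mathcal S=\emptyset$ and $v_0$ is first-order minimal, then $v_*=v_0$ and we are done.

In all other cases, Lemma 3.3 shows that all large $k$ are successful and that $C=K+\sup_kc_k$ is finite. For these $k$, (7) gives

$$\varphi(v_k)\le\varphi(w)+C\|w-v_k\|^2+\varepsilon_k\qquad\text{for all }w\in V, \tag{8}$$

where $\varepsilon_k=\varphi(v_k)-\varphi(v_{k+1})+K\|d_k\|^2$. By Theorem 3.1, $\varepsilon_k\to0$.

In case (a), the limit of (8) along the subsequence is (2) at $v_*$.

In case (b), the convex function $g=\varphi-f$ is continuous. Hence it is weakly lower semicontinuous and directionally differentiable, and $f=\varphi-g$ is directionally differentiable too. Fix $u\in V$ and $t\in(0,1)$, and put $R=\sup_k\|u-v_k\|$. Inserting $w=v_k+t(u-v_k)$ into (8) and using the convexity of $g$, we obtain

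$$f(v_k)+t\,g(v_k)\le f\big(v_k+t(u-v_k)\big)+t\,g(u)+CR^2t^2+\varepsilon_k.$$

Taking the lower limit along the subsequence gives

$$f(v_*)+t\,g(v_*)\le f\big(v_*+t(u-v_*)\big)+t\,g(u)+CR^2t^2.$$

Dividing by $t$ and letting $t\downarrow0$, we find

$$0\le f'(v_*;u-v_*)+g(u)-g(v_*).$$

Finally, put $u=v_*+sh$, divide by $s$ and let $s\downarrow0$. This yields $0\le f'(v_*;h)+g'(v_*;h)=\varphi'(v_*;h)$. ■

In finite dimensions (a) always holds, so (C) is true there without any additional hypothesis. Condition (b) does not require $f$ to be smooth. For smooth $f$, weak sequential continuity follows by the mean value theorem from the weak-to-strong continuity of the gradient assumed in [7].

## 4. Counterexamples and a model problem

We first show that the requirement "(a) or (b)" cannot be dropped from Theorem 3.4. The device of excluding critical points by a multiplication operator goes back to Shkarin's counterexample to Rolle's theorem in Hilbert space [9].

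**Proposition 4.1 (Failure of (C)):** *On $V=L^2(0,1)$, let*

$$\varphi(v)=\frac12\int_0^1x\,(v(x)-1)^2\,dx+\frac12\big(r(v)-2\big)^2,\qquad r(v)=\sqrt{1+\|v\|^2},$$

*and let $\varphi_{loc}(v;d)=\varphi(v)+\langle\nabla\varphi(v),d\rangle$. All hypotheses of [1, Theorem 3.7] hold for every $v_0\in V$, $q_0>0$ and $\tau>0$. However, $\varphi$ has no first-order minimal point.*

**Proof:** The function $\varphi$ is smooth, nonnegative and coercive. Thus it belongs to $C^1_{\rm abs}(V)$ and has bounded level sets. Its second derivative is

$$\varphi''(v)[h,h]=\int_0^1x\,h(x)^2\,dx+\|h\|^2-2\left(\frac{\|h\|^2}{r(v)}-\frac{\langle v,h\rangle^2}{r(v)^3}\right).$$

Both the integral and the expression in parentheses lie in $[0,\|h\|^2]$, so $|\varphi''(v)[h,h]|\le2\|h\|^2$. By Taylor's formula, (3) holds with $K=1$ for all $v,w\in V$. The models are continuous and affine, hence Lipschitz and convex, and each subproblem has a unique minimizer. This verifies the hypotheses.

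At a first-order minimal point $v$, the gradient would vanish. This means that

$$(x+\lambda)\,v(x)=x\quad\text{for almost all }x,\qquad\text{where }\lambda=1-\frac2{r(v)}\in[-1,1).$$

If $\lambda<0$, then $v(x)=x/(x+\lambda)$ has a pole at $-\lambda\in(0,1]$ and is not square integrable. If $\lambda\ge0$, then $0\le v\le1$, so $r(v)\le\sqrt2$ and $\lambda<0$. Both cases are contradictory. ■

For this objective, every run of Algorithm 1 has a weak cluster point, and no such point is first-order minimal. This holds for both values of $\theta$. The model is exactly the abs-linearization of [1, Definition 4.2], since no absolute value occurs. The proof of (C) in [1] breaks down where the base point $v_k$ in the optimality condition of the subproblem is replaced by its weak limit $v_*$.

The next example covers the one case left out of Theorem 3.1, part 2.

**Example 4.2 (The factor 2):** Let $\theta=1$ and $0<\tau\le1$. On $V=\mathbb R$, take $\varphi(v)=\max\{|v|-1,0\}$ and put

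$$a_k=(-1)^k(1+2^{-k}),\qquad\delta_k=a_{k+1}-a_k,\qquad p_k=2-2^{-k}.$$

Then $2<|\delta_k|\le7/2$ and $p_{k+1}\delta_k^2<25$. At the points $a_k$, define

$$\varphi_{loc}(a_k;d)=\min\{\varphi(a_k+d),\ell_k(d)\},\qquad\ell_k(d)=\varphi(a_{k+1})-p_{k+1}\delta_k^2+26\,|d-\delta_k|.$$

At all other points, use $\varphi_{loc}(v;d)=\varphi(v+d)$. These models are Lipschitz and piecewise linear. Since $\varphi$ is 1-Lipschitz,

$$\ell_k(d)\ge\varphi(a_k+d)+25\big(|d-\delta_k|-1\big).$$

The model error is therefore at most 25. It vanishes unless $|d-\delta_k|<1$, which forces $|d|>1$. Hence (3) holds globally with $K=25$, and Assumption 3.1 of [1] is satisfied.

Start from $v_0=a_0$ and $q_0=p_0$, and suppose inductively that $v_k=a_k$ and $q_k=p_k$. Then $c_k\le p_k<2$. Since $2c_k|\delta_k|<26$, the strictly convex function $\ell_k(d)+c_kd^2$ is minimized at $\delta_k$. Its value there is at most

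$$\varphi(a_{k+1})-(p_{k+1}-p_k)\delta_k^2=2^{-k-1}(1-\delta_k^2)<0,$$

whereas $\varphi(a_k+d)+c_kd^2\ge0$ for all $d$. So $d_k=\delta_k$. This step is successful and $e_k=p_{k+1}$, which completes the induction. Thus $|d_k|>2$ for all $k$, and (A) fails.

To obtain the same example in $L^2(0,1)$, write $v=a+z$ with $a$ constant and $\int_0^1z\,dx=0$. Use the objective $\varphi(a)+\|z\|^2$, and add the linearization of $\|z\|^2$ to the model. The bound (3) persists, and a run started at $z=0$ keeps $z=0$ and reproduces the iterates above.

Finally, we check that the corrected theorem still applies to the control problem that motivates [1], under explicit conditions on the state equation.

**Example 4.3 (Optimal control with an $L^1$ penalty):** Let $\Omega$ be a bounded domain, $V=L^2(\Omega)$, $y_d,\rho\in V$ and $\alpha,\beta>0$. Consider

$$\varphi(u)=f(u)+g(u),\qquad f(u)=\tfrac12\|S(u)-y_d\|_{L^2}^2,\qquad g(u)=\tfrac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1},$$

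where $y=S(u)$ solves $Ay+l(y)=u+\rho$. As in [1, Example 2.3], let $l:H_0^1\to L^2$ be continuous and let $S:L^2\to H_0^1$ have a Lipschitz continuous derivative. We assume in addition that the state is unique, that $A:H_0^1\to H^{-1}$ is an isomorphism, and that $l$ is bounded on bounded sets. These conditions hold, for instance, for $A=-\Delta$ and $l=0$.

The abs-linearization keeps the $L^1$ term and linearizes the rest. It is convex and continuous, so the subproblems are solvable. The level set $\mathcal N_0$ is bounded because $\alpha>0$. The smooth part of $\varphi$ has a Lipschitz derivative on a ball containing $\mathcal N_0$, which gives (3).

It remains to check (b). Let $u_j\rightharpoonup u$ and $y_j=S(u_j)$. Then $(y_j)$ is bounded in $H_0^1$, so $Ay_j=u_j+\rho-l(y_j)$ is bounded in $L^2$ and hence relatively compact in $H^{-1}$. Thus $(y_j)$ is relatively compact in $H^1_0$. Each of its cluster points solves the state equation for $u$, so $y_j\to S(u)$ and $f(u_j)\to f(u)$.

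By Theorem 3.4, every weak cluster point of SALMIN is first-order minimal for this problem, for either value of $\theta$ and every $\tau>0$.

## 5. Conclusion and outlook

The convergence analysis of SALMIN reduces to the descent estimate (6), the comparison inequality (7) and a bound on the penalties. The first two give Theorems 3.3 and 3.4 of [1], with the normalization corrected where Example 4.2 shows this to be necessary. Theorem 3.7 of [1] fails as stated, but it holds under either of the additional conditions (a) and (b).

We do not claim that these conditions are necessary for a given objective. It would be useful to find others for nonconvex control costs, where a splitting as in (b) need not exist.

## References

Statement and equation numbers for [4], [5] and [7] refer to the arXiv versions.

[1] Walther A, Weiß O, Griewank A, Schmidt S. Nonsmooth optimization by successive abs-linearization in function spaces. Appl Anal. 2020. DOI:10.1080/00036811.2020.1738397.

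[2] Griewank A. On stable piecewise linearization and generalized algorithmic differentiation. Optim Methods Softw. 2013;28(6):1139–1178.

[3] Fiege S, Walther A, Griewank A. An algorithm for nonsmooth optimization by successive piecewise linearization. Math Program Ser A. 2018. DOI:10.1007/s10107-018-1273-5.

[4] Drusvyatskiy D, Ioffe AD, Lewis AS. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. Math Program. 2021;185:357–383. arXiv:1610.03446.

[5] Razaviyayn M, Hong M, Luo Z-Q. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. SIAM J Optim. 2013;23(2):1126–1153. arXiv:1209.2385.

[6] Pötzl B, Schiela A, Jaap P. Second order semi-smooth proximal Newton methods in Hilbert spaces. 2021. arXiv:2103.14344.

[7] Azmi B, Bernreuther M. On the nonmonotone linesearch for a class of infinite-dimensional nonsmooth problems. 2023. arXiv:2303.01878.

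[8] Nesterov Yu. Gradient methods for minimizing composite functions. Math Program. 2013;140:125–161.

[9] Shkarin SA. On Rolle's theorem in infinite-dimensional Banach spaces. Mat Zametki. 1992;51:128–136.
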